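# Cascading Portfolio Scheduling Without Tree Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascading schedule runs the algorithms of a portfolio in a fixed order until one of them succeeds. Finding the cheapest schedule for a given set of tests is NP-hard. Eiben, Ganian, Kanj and Szeider (NeurIPS 2019) showed that the problem is fixed-parameter tractable in the treewidth tw of the graph that records which algorithms fail on which tests. Their proof is a dynamic program over a tree decomposition.

We give a short, self-contained proof that consists of one shortest-path computation and one induction. It improves the stated running time from $\mathcal{O}^*(4^{\mathrm{tw}}\cdot \mathrm{tw}^{\mathrm{tw}})$ to $\mathcal{O}^*(2^{\mathrm{tw}})$, and it works with degeneracy in place of treewidth. The same procedure yields all the other fixed-parameter tractability results of that paper. The base 2 is optimal under the Strong Exponential Time Hypothesis.

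## 1 Introduction

Different algorithms for a hard problem tend to succeed on different inputs. A simple way to combine them is a *cascade*: fix an order of the algorithms, and pass each input along this order until it is solved. Cascades have been used, for example, to lower the average cost of image classification [9]. The order is chosen in advance from a sample of test inputs, on which the cost and outcome of every algorithm are known. CASCADING PORTFOLIO SCHEDULING (CPS) asks for an order of minimum total cost on the sample.

With unit costs, CPS is the NP-hard problem MIN SUM SET COVER [7], whose parameterization by solution size was recently studied by Zhang and Cao [10]. For arbitrary costs, Eiben, Ganian, Kanj and Szeider [5] studied parameters that depend only on the pattern of successes and failures. Following them, we write CPS[*parm*] for the problem parameterized by *parm*.

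Their main theorem [5, Theorem 7] states that CPS[*failure treewidth*] is fixed-parameter tractable. The proof first computes an approximate tree decomposition. It then maintains records with four components, subject to six admissibility conditions, across six types of decomposition nodes.[^1] We know of no proof of the theorem outside [5].

**Contribution.** Our proof rests on two observations. First, the cost of completing a partial schedule depends only on the set of tests that are still unsolved, which we call a *residual set*. Second, deleting a vertex of degree at most $d$ from the failure graph lowers the number of residual sets by at most $2^d$. Since a graph of small treewidth can be dismantled by deleting vertices of small degree, we obtain the following.

(1) CPS[*failure treewidth*], and even CPS[*failure degeneracy*], can be solved in time $\mathcal{O}^*(2^k)$, where $k$ is the parameter (Theorem 2).

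The whole proof is in Sections 3 and 4.1 and uses no external result. The procedure never computes a decomposition or the value of a parameter, so it applies unchanged to other parameterizations.

(2) The same bound holds for every other parameter for which fixed-parameter tractability is shown in [5] (Corollary 4 and Theorem 5).

(3) For treewidth and degeneracy, the base 2 cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails (Proposition 6).

Table 1 compares the running times.

| Parameter $k$ | Bound in [5] | Bound here | Reference |
|---|---|---|---|
| Failure treewidth | $4^k k^k$ | $2^k$ | Theorem 2 |
| Failure degeneracy | not considered | $2^k$ | Theorem 2 |
| Algorithm failure degree | $k^k$ | $2^k$ | Corollary 4 |
| Test failure degree | $k!$ | $2^k$ | Corollary 4 |
| Failure cover number | $4^k k^k$ | $2^k$ | Corollary 4 |
| Success cover number | $2^{\mathcal{O}(k)}$ | $2^k$ | Theorem 5 |

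Table 1: Running times for CPS, up to polynomial factors.

Both ingredients have precedents. Dynamic programming over subsets for sequencing problems is classical [8]. Eiben *et al.* use shortest paths over subsets of the portfolio or of a success cover [5, Proposition 1 and Theorem 16], and Abdelzaher *et al.* [1] use shortest paths over sets of classifiers. Our digraph is essentially that of [5, Proposition 1], with two subsets identified whenever they leave the same tests unsolved. Identifications of this kind also underlie the boolean-width algorithms of Bui-Xuan, Telle and Vatshelle [2].

Residual sets are the test sides of the maximal bicliques of the failure graph, where one side may be empty. Eppstein [6] showed that graphs of bounded arboricity have only linearly many maximal bicliques. Our Lemma 3 is a version of his bound, which we prove in full. What is new here is that these two ideas together make the dynamic program over a tree decomposition unnecessary.

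## 2 Preliminaries

**Problem Definition.** An instance $\mathcal{I}=(\mathcal{A},T,\mathrm{cost},S)$ of CPS has $m=|\mathcal{A}|\ge 1$ algorithms and $n=|T|\ge 1$ tests. Running $\alpha\in\mathcal{A}$ on $t\in T$ costs $\mathrm{cost}(\alpha,t)$, a non-negative integer given in binary. We say that $\alpha$ *solves* $t$ if $(\alpha,t)\in S$, and that it *fails* on $t$ otherwise. As in [5], every test is assumed to be solved by some algorithm.

A *schedule* is a sequence $\tau=(\alpha_1,\dots,\alpha_q)$ of distinct algorithms. It is *valid* if every test is solved by one of its members. In a valid schedule, a test $t$ pays $\sum_{i\le j}\mathrm{cost}(\alpha_i,t)$, where $\alpha_j$ is the first member that solves $t$. We write $\mathrm{cost}(\tau)$ for the total paid by all tests. The task is to find a valid schedule that minimizes this total.

**Parameterized Complexity.** The notation $\mathcal{O}^*(\cdot)$ hides factors polynomial in the input length. A problem with parameter $k$ is *fixed-parameter tractable*, or in FPT, if it can be solved in time $\mathcal{O}^*(f(k))$ for a computable function $f$ [4]. In explicit operation counts, an addition or comparison of costs counts as one operation. All costs that we compute are at most the sum of the input costs, so they have polynomial length.

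**Problem Parameters.** The *failure graph* $G_{\mathcal{I}}$ is the bipartite graph with sides $\mathcal{A}$ and $T$ in which $\alpha$ and $t$ are adjacent when $\alpha$ fails on $t$. We write $N(v)$ for the neighborhood of a vertex $v$.

A *tree decomposition* of a graph is a tree whose nodes carry vertex sets, called *bags*. Every edge must lie within a bag, and the bags containing any given vertex must form a non-empty subtree. The *treewidth* is the least $k$ for which there is such a decomposition with all bags of size at most $k+1$. The *degeneracy* is the least $d$ such that every non-empty induced subgraph has a vertex of degree at most $d$. The *failure treewidth* and *failure degeneracy* of $\mathcal{I}$ are those of $G_{\mathcal{I}}$.

The *algorithm failure degree* and *test failure degree* are the maximum degrees in $G_{\mathcal{I}}$ on the sides $\mathcal{A}$ and $T$, respectively. The *failure cover number* is the minimum size of a vertex cover of $G_{\mathcal{I}}$. The *success cover number* is the minimum size of a subset of $\mathcal{A}\cup T$ that meets every pair in $S$.

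## 3 Results for Residual Sets

Let $G$ be any bipartite graph with a side $\mathcal{A}$ of algorithms and a side $T$ of tests, where either side may be empty. The *residual set* of $B\subseteq\mathcal{A}$ is
$$R_G(B)=\{t\in T : B\subseteq N(t)\}.$$
In a failure graph, this is the set of tests that no algorithm in $B$ solves. Note that $R_G(\emptyset)=T$ and $R_G(B\cup\{\alpha\})=R_G(B)\cap N(\alpha)$. Let $\mathcal{R}(G)=\{R_G(B):B\subseteq\mathcal{A}\}$ be the family of distinct residual sets.

**Proposition 1.** *An instance $\mathcal{I}$ of* CPS *can be solved with $\mathcal{O}(|\mathcal{R}(G_{\mathcal{I}})|\cdot mn)$ operations.*

*Proof.* Define a digraph $D$ on $\mathcal{R}(G_{\mathcal{I}})$, with parallel arcs allowed. For every residual set $R$ and every algorithm $\alpha$ that solves some test in $R$, add an arc
$$R\longrightarrow R\cap N(\alpha)\qquad\text{with label }\alpha\text{ and weight }\sum_{t\in R}\mathrm{cost}(\alpha,t).$$
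Every arc leads to a proper subset, so $D$ is acyclic. We show that the labels on a shortest path from $T$ to $\emptyset$ form an optimal schedule.

For a schedule $\tau=(\alpha_1,\dots,\alpha_q)$, put $R_0=T$ and $R_i=R_{i-1}\cap N(\alpha_i)$. The algorithm $\alpha_i$ is run on exactly the tests in $R_{i-1}$. Hence $\tau$ is valid if and only if $R_q=\emptyset$, and in that case
$$\mathrm{cost}(\tau)=\sum_{i=1}^{q}\ \sum_{t\in R_{i-1}}\mathrm{cost}(\alpha_i,t).$$
Deleting an algorithm $\alpha_i$ with $R_i=R_{i-1}$ preserves validity and does not increase the cost. So some optimal schedule traces a path from $T$ to $\emptyset$ whose weight equals its cost.

Conversely, the labels on any path from $T$ to $\emptyset$ are distinct, because every set after an arc labeled $\alpha$ lies within $N(\alpha)$. They therefore form a valid schedule whose cost equals the weight of the path.

We build $D$ by a search from $T$, storing the discovered sets as $n$-bit strings in a binary trie. This takes $\mathcal{O}(n)$ operations per pair $(R,\alpha)$. A shortest path in an acyclic digraph is then found with linearly many operations. $\square$

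## 4 Results for Structural Parameters

By Proposition 1, it remains only to count residual sets.

### 4.1 Using the Failure Treewidth

**Theorem 2.** CPS[*failure treewidth*] *and* CPS[*failure degeneracy*] *are in* FPT. *More precisely, an instance of failure degeneracy $d$ and failure treewidth* tw *can be solved with $\mathcal{O}(2^d(m+n)mn)$ operations, and $d\le\mathrm{tw}$.*

The main step is the following count (cf. Eppstein [6]).

**Lemma 3.** *If a bipartite graph $G$ has degeneracy at most $d$, then $|\mathcal{R}(G)|\le 1+2^d\,|V(G)|$.*

*Proof.* We use induction on $|V(G)|$. The graph with no vertices has one residual set, namely $\emptyset$. Otherwise, let $v$ be a vertex of degree at most $d$. Since $G-v$ also has degeneracy at most $d$, it suffices to show that at most $2^d$ members of $\mathcal{R}(G)$ are missing from $\mathcal{R}(G-v)$.

Let $R_G(B)$ be such a member. Then $v\in B\cup R_G(B)$, since otherwise $R_G(B)=R_{G-v}(B)$.

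- If $v$ is an algorithm, then $v\in B$, so $R_G(B)\subseteq N(v)$.
- If $v$ is a test, then $v\in R_G(B)$, so $B\subseteq N(v)$.

In either case $R_G(B)$ is determined by a subset of $N(v)$, and there are at most $2^d$ such subsets. $\square$

*Proof of Theorem 2.* The operation count follows from Proposition 1 and Lemma 3.

The inequality $d\le\mathrm{tw}$ is standard, and we recall its proof. Let $H$ be a non-empty induced subgraph of $G_{\mathcal{I}}$. Restrict the bags of an optimal tree decomposition to $V(H)$, and repeatedly delete any leaf bag that is contained in its neighboring bag. If a single bag remains, then $H$ has at most $\mathrm{tw}+1$ vertices. Otherwise a leaf bag has a vertex that occurs in no other bag, so this bag contains all neighbors of that vertex in $H$. In both cases $H$ has a vertex of degree at most tw. $\square$

This completes the proof of the main theorem of [5].

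### 4.2 Using Degrees and Cover Numbers

The other fixed-parameter tractability results of [5] follow from the same procedure.

**Corollary 4.** CPS *can be solved in time $\mathcal{O}^*(2^k)$ if $k$ is the algorithm failure degree, the test failure degree, the failure cover number, the number of algorithms, or the number of tests.*

*Proof.* For the two degree parameters, every edge of $G_{\mathcal{I}}$ has an endpoint of degree at most $k$, so the degeneracy is at most $k$. For the other three, $G_{\mathcal{I}}$ has a vertex cover $C$ of size $k$. A path with the bag $C$ and the bags $C\cup\{v\}$ for $v\notin C$ then shows that the treewidth is at most $k$. Theorem 2 applies in all cases. $\square$

**Theorem 5.** CPS *can be solved in time $\mathcal{O}^*(2^k)$, where $k$ is the success cover number.*

*Proof.* Let $G=G_{\mathcal{I}}$, and let $\mathcal{A}'\subseteq\mathcal{A}$ and $T'\subseteq T$ form a success cover of size $k$. Only algorithms in $\mathcal{A}'$ can solve a test outside $T'$. Thus $R_G(B)\setminus T'=R_G(B\cap\mathcal{A}')\setminus T'$ for every $B\subseteq\mathcal{A}$. So $R_G(B)$ is determined by $B\cap\mathcal{A}'$ and $R_G(B)\cap T'$. Hence $|\mathcal{R}(G)|\le 2^k$, and Proposition 1 applies. $\square$

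Theorem 2 also covers instances on which all of these parameters are large. For $r\ge2$, let the failure graph be the disjoint union of an $r\times r$ grid and two stars with $r$ leaves each, one centered at an algorithm and one at a test. Its degeneracy is 2, while the failure treewidth, both failure degrees and both cover numbers are at least $r$.

## 5 A Matching Lower Bound

HITTING SET asks, for a family $\mathcal{F}$ of non-empty subsets of a set $U$, for a smallest subset of $U$ that meets every member of $\mathcal{F}$. Cygan *et al.* [3] proved that, unless SETH fails, it cannot be solved in time $\mathcal{O}^*(c^{|U|})$ for any constant $1\le c<2$. We use this result only in this section.

**Proposition 6.** *Unless* SETH *fails,* CPS *cannot be solved in time $\mathcal{O}^*(c^k)$ for any constant $1\le c<2$, where $k$ is the number of algorithms, the failure treewidth, or the failure degeneracy.*

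*Proof.* Given $(U,\mathcal{F})$, let $\mathcal{A}=U\cup\{\omega\}$ and $T=\mathcal{F}\cup\{z\}$, where $\omega$ and $z$ are new. Each $x\in U$ solves exactly the members of $\mathcal{F}$ that contain it, and $\omega$ solves only $z$. Set $\mathrm{cost}(x,z)=1$ for $x\in U$ and $\mathrm{cost}(\omega,F)=|U|+1$ for $F\in\mathcal{F}$. All other costs are 0.

Every valid schedule contains $\omega$. If $B$ is the set of algorithms before $\omega$, the schedule costs
$$|B|+(|U|+1)\cdot|\{F\in\mathcal{F}:F\cap B=\emptyset\}|.$$
Moreover, any hitting set followed by $\omega$ is a valid schedule, and $U$ itself is a hitting set. So the optimal cost equals the minimum size of a hitting set. Since $d\le\mathrm{tw}\le m=|U|+1$, the claim follows. $\square$

## 6 Conclusion

CPS is tractable on failure graphs of small treewidth because only a few sets of tests can remain unsolved during a cascade. The only property of treewidth needed for this is that every induced subgraph has a vertex of small degree. A single shortest-path computation therefore gives all the fixed-parameter tractability results of [5], for arbitrary costs.

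Eiben *et al.* ask about the setting in which several algorithms run in parallel. It would be interesting to know whether counting residual sets helps there as well.

[^1]: We compare with the proceedings version of [5]. Its supplementary version gives a variant of the dynamic program that also needs a balanced-separator argument to bound the length of a schedule.
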